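# Separating Rewards from Constraints by Meta-Learning: Identifiability Threshold and Generalization Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether demonstrations can distinguish an expert's reward from its constraint when every task has its own unknown reward, cost and budget. For a single task they cannot. We prove that for a population of related tasks they generically can. Let the rewards have $p$ degrees of freedom, the constraints $q$, and the policies $d$. If $p+q<d$, then for almost every task family, the distribution of entropy-regularized expert policies identifies the reward of almost every task, and identifies its constraint whenever that constraint binds. The statement fails for $p+q\ge d$. When $d$ exceeds the threshold by a constant factor, we also give an algorithm that learns separate meta-priors over rewards and costs in time polynomial in the number of training tasks. It then recovers the reward, cost and budget of a new task to accuracy $\epsilon$ from $\tilde O((p+q)/\epsilon^2)$ demonstrations, up to conditioning constants.

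## 1 Introduction

Inverse reinforcement learning (IRL) explains demonstrations by a reward, and inverse constrained reinforcement learning (ICRL) adds constraints to the explanation. The distinction matters because a constraint should remain in force when the reward changes. It is also hard to draw. An entropy-regularized expert with reward $r$ and cost $c$ behaves exactly like an unconstrained expert with reward $r-\lambda c$, where $\lambda$ is a Lagrange multiplier. Hence any reward explains a given policy once it is paired with a suitable constraint.

Liu & Zhu (2024) introduce meta ICRL (M-ICRL), in which tasks share an environment but differ in reward, cost and budget. Their algorithm learns one meta-prior over rewards and another over costs, and adapts both from few demonstrations. Its guarantees concern stationarity, likelihood, and the performance of the imitating policy. They leave open whether the learned reward is the expert's reward and the learned cost is the expert's cost. We determine when such recovery is generically possible.

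**Related works.** Unconstrained entropy-regularized IRL identifies rewards up to shaping, and several environments can remove that ambiguity (Cao et al., 2021; Rolland et al., 2022). An active constraint destroys identifiability up to shaping even if the constraint is known (Schlaginhaufen & Kamgarpour, 2023). Hugessen et al. (2024) exploit the Lagrangian equivalence to reduce constraint inference to IRL. Most constraint learning methods therefore assume known rewards (Malik et al., 2021; Kim et al., 2023) or a constraint shared by all tasks (Lindner et al., 2024; Shah et al., 2026). To our knowledge, no earlier result separates rewards from constraints when both are unknown and task-specific.

The closest result outside IRL concerns additive decoders (Lachapelle et al., 2023). It needs an ambient dimension quadratic in the latent dimensions, and compares the truth with smooth models of the same latent dimension. Our model is not additive, since $\lambda$ depends on both factors, and our competing models have no dimension or smoothness restriction. Thresholds of the form $p+q<d$ are known in signal separation when the decoder knows the sources' structure (Stotz et al., 2017). Here that structure must itself be learned.

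We borrow the notion of genericity and its dimension count from Sauer et al. (1991), and a convexity argument from Kővári et al. (1954). The algorithm uses the linear algebra of frame matroids (Zaslavsky, 1991). Its separation assumption resembles the spark condition of dictionary learning (Aharon et al., 2006) and the dipole conditions of Gribonval et al. (2021).

**Contribution statement.** We prove three results. First, for $p+q<d$, an alternative explanation of the task population may overlook a constraint but cannot report a false one, and this identifies each task's reward and binding constraint (Theorem 1). Second, the threshold is exact (Theorem 2). Third, under explicit conditions that hold for generic polynomial families with $d\ge15(p+q)$, the separation can be computed from finite data and used for few-shot adaptation (Theorems 3 and 4).

## 2 Problem formulation

We first describe one task, and then define what it means to explain a population of tasks.

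### 2.1 Single task: ICRL

The environment is known. It has finite state and action sets $\mathcal S$ and $\mathcal A$, transition law $P$, discount factor $\gamma\in(0,1)$, and an initial distribution $P_0$ with full support. Let $J_f(\pi)$ be the expected discounted sum of $f(s_t,a_t)$ under a policy $\pi$, and let $H(\pi)=J_{-\log\pi}(\pi)$ be the causal entropy.

Adding a shaping term $V(s)-\gamma\sum_{s'}P(s'|s,a)V(s')$ to $f$ shifts $J_f$ by a constant. We therefore regard rewards and costs as elements of the quotient $E$ of $\mathbb R^{\mathcal S\times\mathcal A}$ by the shaping terms. Its dimension is $d=|\mathcal S|(|\mathcal A|-1)$, and $\|\cdot\|$ denotes the quotient of the maximum norm. Define $\mu^\pi\in E^*$ by $\langle f,\mu^\pi\rangle=J_f(\pi)-J_f(\pi_0)$, where $\pi_0$ is uniform.

A **task** consists of a reward $r\in E$ and $K$ constraints $g=(c^l,b^l)_{l\le K}\in\mathcal G\triangleq(E\times\mathbb R)^K$, which some policy satisfies strictly. M-ICRL is the case $K=1$. The expert solves

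$$\max_\pi\ \langle r,\mu^\pi\rangle+H(\pi)\quad\text{s.t.}\quad\langle c^l,\mu^\pi\rangle\le b^l,\quad l\le K.\tag{1}$$

For $x\in E$, let $\pi_x$ be the soft Bellman policy, which maximizes $\langle x,\mu^\pi\rangle+H(\pi)$, and put $\mu(x)=\mu^{\pi_x}$. The soft Bellman equation gives $x=\log\pi_x$ in $E$, so we call $x$ itself the policy. By strong duality (Schlaginhaufen & Kamgarpour, 2023), the solution $x=\Pi(r,g)$ of (1) satisfies, for some index set $I$,

$$x=r-\sum_{l\in I}\lambda^lc^l,\qquad \lambda^l>0\ \text{ and }\ \langle c^l,\mu(x)\rangle=b^l\ \text{ for }l\in I.\tag{2}$$

By Carathéodory's theorem we may take $(c^l)_{l\in I}$ linearly independent. We use the first such $I$ in a fixed order and call its constraints **binding**. We say that $g$ **binds** if $I\ne\emptyset$, or equivalently if $x\ne r$.

For $K=1$, the task $(x+\lambda c,(c,\langle c,\mu(x)\rangle))$ has policy $x$ for every $c\neq0$ and $\lambda>0$. This is the ambiguity to be resolved.

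### 2.2 Multiple tasks: M-ICRL

Tasks are independent copies of a random task $(R,G)$, whose policy is $X=\Pi(R,G)$. A demonstration is a trajectory that stops with probability $1-\gamma$ after each step.

**Definition 1.** A random task $(R',G')$ is **admissible** if

1. its law is absolutely continuous with respect to the product of the laws of $R'$ and $G'$, and
2. $R'$ lies in any given affine subspace of dimension $K-1$ with probability zero.

An **explanation** is an admissible random task whose policy has the same law as $X$.

The first condition allows correlation. For example, it holds whenever reward and constraints have finite mutual information. For $K=1$, the second condition says that $R'$ has no atoms. Without these conditions, arbitrary constraints could be invented. We could take $R'=X+c$ for a fixed $c$, or keep $R'$ constant and use the cost $R'-X$.

The true tasks are related through latent variables $(U,V)$ that have a density on $[0,1]^p\times[0,1]^q$:

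$$R=r_W(U)\triangleq r_0(U)+W_1\phi(U),\qquad G=g_W(V)\triangleq g_0(V)+W_2\psi(V).\tag{3}$$

Here $r_0$ and $g_0$ are arbitrary Lipschitz maps, $\phi$ and $\psi$ list the monomials up to a fixed degree, and $W=(W_1,W_2)$. In navigation, $U$ might locate the goal and $V$ the obstacle. The learner knows none of these objects. A statement that holds for Lebesgue-almost every $W$ holds, in particular, after an arbitrarily small random perturbation of any Lipschitz family.

## 3 The proposed algorithm

This section takes $K=1$. Let $\mathcal R$ and $\mathcal C$ be the unknown sets of rewards and costs, with each constraint scaled so that $\|c\|=1$. Let $B\ge1$ bound the reward norms and the multipliers.

As in Liu & Zhu (2024), training tasks have abundant data and the new task has little. Each of $m$ training tasks supplies $N$ demonstrations. We estimate its policy by the empirical action frequencies in their final state-action pairs, and let $\hat x_i\in E$ be the logarithm of this estimate.

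### 3.1 Challenges of separating the meta-priors

(i) Each task reveals only $r-\lambda c$.

(ii) No two tasks need share a reward or a cost, and we are not told which tasks nearly do.

(iii) Noise and nearly identical tasks create spurious linear relations among the policies.

### 3.2 Main idea to solve the challenges

**Solution to challenge (i).** A **grid** consists of rewards $r_1,r_2,r_3$, costs $c_1,c_2,c_3$ and multipliers $\lambda_{ij}$. Its nine policies are $r_i-\lambda_{ij}c_j$. In $E\times\mathbb R$, with the norm $\max(\|x\|,|t|)$, put

$$z_i=(r_i,1),\qquad z_{3+j}=(-c_j,0).$$

Let $L$ be the $9\times6$ matrix whose row $L_e$, for the cell $e=(i,j)$, has $1$ in position $i$, $\lambda_{ij}$ in position $3+j$, and zeros elsewhere. Then $L_ez=(r_i-\lambda_{ij}c_j,1)$.

If all multipliers were equal, $L$ would have rank five, and a common vector could be moved from the costs to the rewards. A Lagrange multiplier responds to the reward, which generically raises the rank to six.

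**Solution to challenges (ii) and (iii).** We search over all arrays of nine training tasks and accept only well-conditioned fits. Call a set of six cells **spanning** if it meets every row and every column of the array.

**Definition 2.** For $\tau\in(0,1]$, a grid is **$\tau$-regular** if all $\lambda_{ij}\in[\tau,B]$ and

1. $\|\sum_at_az_a\|\ge\tau\sum_a|t_a|$ for all $t\in\mathbb R^6$;
2. for every spanning set $J$, the submatrix $L_J$ is invertible and $\|L_J^{-1}\|_{\infty\to\infty}\le1/\tau$.

---
**Algorithm 1** Learning separate meta-priors

**Input**: $\hat x_1,\dots,\hat x_m$, accuracy $\delta$, margin $\tau\le1/2$, bound $B$
**Output**: finite sets $\hat{\mathcal R}$ and $\hat{\mathcal C}$

For each training task:

1. Go through all $3\times3$ arrays of training tasks that have this task in cell $(1,1)$, and all $(\lambda_{ij})\in(\delta\mathbb Z\cap[\tau,B])^9$.
2. Choose $(r_i)$ and $(c_j)$ to minimize the largest distance between $r_i-\lambda_{ij}c_j$ and the estimate in cell $(i,j)$.
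3. If this distance is at most $3\delta$ and the grid is $\tau$-regular, add $r_1$ to $\hat{\mathcal R}$, add $c_1/\|c_1\|$ to $\hat{\mathcal C}$, and move to the next training task.

---
**Algorithm 2** Adaptation

**Input**: $\hat{\mathcal R}$, $\hat{\mathcal C}$, and $n$ demonstrations of a new task

1. Among all $(\hat r,\hat c,\hat\lambda)\in\hat{\mathcal R}\times\hat{\mathcal C}\times(\delta\mathbb Z\cap[0,B])$, choose one for which $\hat x=\hat r-\hat\lambda\hat c$ has the largest likelihood.
2. Return $\hat r$, $\hat c$ and $\hat b=\langle\hat c,\mu(\hat x)\rangle$.

---

Each fit and regularity check takes a constant number of linear programs. Algorithm 1 therefore solves $O((mB/\delta)^9)$ linear programs.

## 4 Theoretical analysis

We first settle identifiability for the population of tasks, and then analyze the algorithms with finite data. All proofs are in Appendix A.

### 4.1 Identifiability guarantee

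**Theorem 1** (Identifiability). *Let $p\ge1$, $q\ge K\ge1$ and $p+q<d$. Let the degree in (3) be at least $k^2$, where $k=(2K+1)(d+1)$. For almost every $W$, and every latent density under which $G$ is almost surely strictly feasible, $(R,G)$ is admissible and the following hold.*

*(i) Let $(R',G')$ be any admissible random task on the same probability space with $\Pi(R',G')=X$ almost surely. Almost surely on the event that $G'$ binds, $R'=R$, and every binding constraint of $G'$ is a linear combination of the binding constraints of $G$.*

*(ii) There is a measurable map $\mathrm{Dec}:E\to E$ with $R=\mathrm{Dec}(X)$ almost surely. The truth maximizes the probability of binding among all explanations. Every explanation that attains this maximum satisfies $R'=\mathrm{Dec}(\Pi(R',G'))$ almost surely.*

Theorem 1 shows that the law of $X$ determines $\mathrm{Dec}$. In particular, two generic families that produce the same distribution of policies assign the same reward to almost every policy. For $K=1$, equation (2) then gives the constraint. It binds exactly when $\mathrm{Dec}(X)\ne X$, and in that case, up to a common positive factor,

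$$c=\mathrm{Dec}(X)-X,\qquad b=\langle c,\mu(X)\rangle.$$

If the uniform policy induces an irreducible chain, the law of **one** demonstration per task already determines $\mathrm{Dec}$. Indeed, it determines the law of an infinite trajectory, and such a trajectory almost surely reveals its policy.

**Theorem 2** (Sharpness). *Let $p\ge1$, $q\ge K\ge1$ and $p+q\ge d$. There are smooth $r_0,g_0$ and a latent density such that, for every sufficiently small $W$, no measurable function of $X$ equals $R$ almost surely.*

**Remark on task-specific constraints.** *Variation in the constraint is essential. If all tasks share one constraint $(c,b)$, adding $c$ to the reward of every task in which it binds changes no policy and preserves admissibility. The rewards are then unidentifiable even if $(c,b)$ is known.*

### 4.2 Generalization analysis

Let $K=1$. Call the vectors $(r,1)$ with $r\in\mathcal R$, and $(-c,0)$ with $c\in\mathcal C$, **atoms**. The following explicit assumption replaces genericity.

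**Assumption 1.** *(i) Reward norms and multipliers are at most $B$, and costs have norm one.*

*(ii) Put $\rho=\tau^2/(20B)$. There is $\kappa\in(0,1]$ such that*

$$\|tz+t'z'+w\|\ge\kappa\|tz+t'z'\|$$

*for all atoms $z,z'$, all real $t,t'$, and every linear combination $w$ of at most 13 atoms, each farther than $\rho$ from both $z$ and $z'$.*

*(iii) There is $\alpha>0$ such that $\Pr(\|X-x\|\le t)\ge\alpha t^{p+q}$ for all $x$ in the support of $X$ and all $t\in(0,1]$.*

The main step is that a regular fit to nine tasks is necessarily correct. In Lemma 1 and Theorem 3, the hidden constants and the meaning of "sufficiently small" depend only on $B,\tau,\kappa$.

**Lemma 1.** *Suppose Assumption 1(i)–(ii) holds and $\eta$ is sufficiently small. If a $\tau$-regular grid reproduces the policies of nine tasks within $\eta$, then there are $r^\circ\in\mathcal R$ and $c^\circ\in\mathcal C$ with*

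$$\|r_1-r^\circ\|+\big\|c_1-\|c_1\|c^\circ\big\|=O(\eta).$$

Call a reward or cost **$\tau$-covered** if it belongs to a $2\tau$-regular grid whose rewards lie in $\mathcal R$, whose costs lie in $\mathcal C$, and whose nine policies lie in the support of $X$. Let $\nu>0$ be a lower bound, over all tasks and all $(s,a)$, on the probability that a demonstration ends at $(s,a)$.

**Theorem 3** (Recovery of the meta-priors). *Suppose Assumption 1 holds, $\delta$ is sufficiently small, $\beta\in(0,1)$, and*

$$m\ge\frac1\alpha\Big(\frac2\delta\Big)^{p+q}\log\frac{2(4/\delta)^{p+q}}{\alpha\beta},\qquad N\ge\frac{48}{\nu\delta^2}\log\frac{4m|\mathcal S||\mathcal A|}{\beta}.$$

*With probability at least $1-\beta$: (i) every element of $\hat{\mathcal R}$ is within $O(\delta)$ of $\mathcal R$, and every element of $\hat{\mathcal C}$ is within $O(\delta)$ of $\mathcal C$; (ii) every $\tau$-covered reward is within $O(\delta)$ of $\hat{\mathcal R}$, and every $\tau$-covered cost is within $O(\delta)$ of $\hat{\mathcal C}$.*

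Let $P_x$ be the law of a demonstration of $\pi_x$, and put $h(x,x')=\|\sqrt{P_x}-\sqrt{P_{x'}}\|_2$. Let $\sigma>0$ satisfy $h(x,x')\ge\sigma\|x-x'\|$ on the set $\mathcal R-[0,B]\mathcal C$. Such $\nu$ and $\sigma$ exist because $P_0(s)\pi_x(a|s)$ is bounded below on bounded subsets of $E$.

**Theorem 4** (Few-shot recovery). *Condition on the event of Theorem 3. Let $(r,c,b)$ be any new task with $r$ and $c$ both $\tau$-covered and with multiplier $\lambda\in[0,B]$. Then Algorithm 2 satisfies*

$$\mathbb E\big[\|\hat r-r\|+\lambda\|\hat c-c\|+\lambda|\hat b-b|\big]\le O\Big(\delta+\sqrt{\frac{\log(m/\delta)}{n}}\Big),$$

*where the constant depends only on $B,\tau,\kappa,\sigma,\gamma$.*

With $\delta$ of order $\epsilon$, fixed $\alpha,\beta$, and the smallest $m$ allowed by Theorem 3, it suffices to take $n=O((p+q)\epsilon^{-2}\log(1/\epsilon))$. The size of the environment affects $n$ only through the stated constants. The factor $\lambda$ reflects the fact that a slack constraint leaves no trace in the policy.

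The reward and cost of the new task need never have occurred together in training. Moreover, the learned slack $\hat b-\langle\hat c,\mu^\pi\rangle$ is accurate to $|\hat b-b|+2\|\hat c-c\|/(1-\gamma)$ for **every** policy $\pi$, so the constraint can be reused with another reward. By comparison, Theorem 4 of Liu & Zhu (2024) evaluates only the imitating policy, and its task-distance terms do not decrease with more data.

**Proposition 1.** *In (3), take $K=1$, $r_0=0$, $g_0=0$, degree at least 27, $p,q\ge1$ and $d\ge15(p+q)$. Let the latent density be bounded below by a positive constant. For almost every $W$ for which all $g_W(v)$ are strictly feasible, there is $B$ such that Assumption 1 holds for every $\tau\in(0,1/2]$. Moreover, almost every task whose constraint binds has a $\tau$-covered reward and cost for all sufficiently small $\tau$.*

## 5 Conclusion and future works

Task-specific rewards and constraints are generically separable precisely when their combined degrees of freedom are fewer than those of the policy. The results assume a known finite environment and entropy-regularized experts, and they identify functions modulo shaping. Special families, such as exactly linear ones, are not covered by Theorem 1.

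The finite-sample results fall short of Theorem 1 in two ways: they treat one constraint per task, and we verify their assumptions only a constant factor above the threshold. The number of training tasks is exponential in $p+q$ and is not claimed to be optimal. We report no experiments. Finding a practical algorithm that works down to $d=p+q+1$ remains open.

## A Appendix

### A.1 Preliminary lemmas

Let $M=\{\mu^\pi\}\subset E^*$. For $I\subseteq\{1,\dots,K\}$, let $O_I$ be the set of $(r,g)\in E\times\mathcal G$ for which $(c^l)_{l\in I}$ is linearly independent and (2) has a solution. Put
$$A_I(g)=\{\mu\in E^*:\langle c^l,\mu\rangle=b^l\text{ for }l\in I\}.$$

**Lemma 2.** *(a) The map $x\mapsto\mu(x)$ is an analytic diffeomorphism from $E$ onto the interior of $M$, with positive definite derivative.*

*(b) The set $O_I$ is open. On it, the solution of (2) is unique and smooth. We write $x=\Pi_I(r,g)$.*

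*(c) For fixed $g$, the map $r\mapsto\mu(\Pi_I(r,g))$ is a submersion into $A_I(g)$.*

*(d) If $I\ne\emptyset$, then $g$ is a smooth function of $r$, $x$ and $K(d+1)-d$ further real numbers. For fixed $r$, the map $g\mapsto\Pi_I(r,g)$ is a submersion into $E$.*

*Proof.* (a) The set $M$ is a translate of the polytope of discounted occupancy measures $o$, and its interior corresponds to $o>0$. Write $o(s)=\sum_ao(s,a)$. In the interior, $-H=\sum o(s,a)\log(o(s,a)/o(s))$ is analytic with gradient $\log\pi$. Its second derivative in a direction $y\in E^*$ is
$$\sum_{s,a}\frac{y(s,a)^2}{o(s,a)}-\sum_s\frac{y(s)^2}{o(s)}.$$
By Cauchy–Schwarz, this is positive unless $y(s,a)=y(s)\pi(a|s)$. In that case the flow equations read $y=\gamma P_\pi^\top y$ on states, so $y=0$. The gradient map is therefore an injective analytic local diffeomorphism. It sends $\mu(x)$ to $x$ for every $x\in E$.

(b) Two solutions satisfy $\langle x-x',\mu(x)-\mu(x')\rangle=0$, so $x=x'$ by (a). Linear independence then determines the multipliers. The equations for the multipliers have the invertible Jacobian $-(\langle c^l,D\mu(x)c^{l'}\rangle)_{l,l'\in I}$, so the implicit function theorem applies.

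(c) The map $r\mapsto(\mu(x),(\lambda^l)_{l\in I})\in A_I(g)\times\mathbb R^I$ has the smooth left inverse $r=x+\sum\lambda^lc^l$. Both spaces have dimension $d$, so the map is a local diffeomorphism.

(d) Fix $l_0\in I$. The further numbers are $\lambda^l$ for $l\in I$, the coordinates of $c^l$ for $l\ne l_0$, and $b^l$ for $l\notin I$. Equation (2) then gives $c^{l_0}$ and the remaining budgets. For fixed $r$, the map from $g$ to $x$ and these numbers has a smooth left inverse, and the dimensions agree. ∎

**Lemma 3** (cf. Sauer et al., 1991). *Let $T\subseteq\mathbb R^a$, and let $\Phi_t:\mathbb R^{n_0}\to\mathbb R^{n_1}$, $t\in T$, be surjective affine maps whose coefficients are locally Lipschitz in $t$. Let $\Gamma$ be a smooth map from an open subset of $\mathbb R^{a'}$ to $\mathbb R^{n_1}$. If $a+a'<n_1$, then the set of $W$ such that $\Phi_t(W)=\Gamma(s)$ for some $t,s$ is null.*

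*Proof.* Near any $t$, choose $n_1$ coordinates of $W$ whose coefficient matrix is invertible. The equation expresses them as a locally Lipschitz function of $t$, $s$ and the remaining coordinates. The set is thus covered by countably many Lipschitz images of subsets of a space of dimension $a+a'+n_0-n_1<n_0$. ∎

**Lemma 4.** *Let $K<d<k$. Almost every $(r_i,g_i)_{i\le k}\in(E\times\mathcal G)^k$ has the following properties for every $I$. In (a)–(c), we assume that all the pairs listed lie in $O_I$.*

*(a) The points $\Pi_I(r_i,g_i)$, $i\le k$, affinely span $E$, and their images under $\mu$ affinely span $E^*$.*

*(b) If $I\neq\emptyset$, the points $\mu(\Pi_I(r_1,g_i))$, $i\le k$, affinely span $E^*$.*

*(c) For each $j$, the points $\mu(\Pi_I(r_i,g_j))$, $i\le k$, affinely span $A_I(g_j)$.*

*(d) The subspaces $\operatorname{span}(c_j^1,\dots,c_j^K)$, $j\le k$, intersect in $\{0\}$.*

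*Proof.* Outside a null set, $k$ points of an affine space of dimension at most $d$ span that space. A submersion pulls null sets back to null sets. Lemma 2 and Fubini's theorem therefore give (a)–(c), where $\Pi_\emptyset(r,g)=r$. For (d), a fixed nonzero vector lies outside the span of almost every $K$-tuple. Each successive subspace therefore lowers the dimension of a nonzero intersection. ∎

### A.2 Proof of Theorem 1

We cross $k$ rewards of the alternative explanation with $k$ of its constraints. This produces $k^2$ true policies from only $O(k)$ parameters, which is possible only if the array agrees with the true structure.

**Step 1: the exceptional set of $W$.** A *pattern* specifies index sets $I$ and $I'\ne\emptyset$, a type for the label $u$, and, if $I\ne\emptyset$, a type for the label $v$. The possible types are *row*, *column* and *free*.

A *realization* of the pattern consists of $r_i'$, $g_j'$ and labels $(u_{ij},v_{ij})$, for $i,j\le k$, such that both sides of
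$$x_{ij}\triangleq\Pi_{I'}(r_i',g_j')=\Pi_I(r_W(u_{ij}),g_W(v_{ij}))\tag{4}$$
are defined and equal. In addition, a row label depends only on $i$, a column label depends only on $j$, and a free label takes $k^2$ distinct values.

We claim that for almost every $W$, no pattern with a free label has a realization. Fix such a pattern. Let $Y$ list the $k^2$ values $r_W(u_{ij})$ if $u$ is free, and the $k^2$ values $g_W(v_{ij})$ if $v$ is free. For fixed distinct labels, $W\mapsto Y$ is a surjective affine map, by polynomial interpolation.

We now parametrize the possible values of $Y$ without reference to $W$. Take as parameters all $r_i'$ and $g_j'$, together with the $k$ rewards or constraint lists attached to a row or column label, if there is one. These are at most $k(d+2K(d+1))=k(k-1)$ numbers, and they determine every $x_{ij}$ smoothly.

Given these, each cell's part of $Y$ is a smooth function of some extra parameters. If only $u$ is free, use $r=x+\sum_{l\in I}\lambda^lc^l$. If $v$ is free, use Lemma 2(d), and count $r$ among the extra parameters when $u$ is also free. The counts per cell are as follows.

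| Free labels | Coordinates of $Y$ | Extra parameters | Latent coordinates | Excess of $Y$ over both |
|---|---|---|---|---|
| $u$ | $d$ | at most $K$ | $p$ | at least $d-K-p$ |
| $v$ | $K(d+1)$ | $K(d+1)-d$ | $q$ | $d-q$ |
| $u,v$ | $d+K(d+1)$ | $K(d+1)$ | $p+q$ | $d-p-q$ |

Every excess is at least one, since $K\le q$ and $p+q<d$. As $k^2>k(k-1)$, Lemma 3 proves the claim.

By interpolation and Fubini's theorem, almost every $W$ also has the following property: for Lebesgue-almost every $(u_i,v_i)_{i\le k}$, the tuple $(r_W(u_i),g_W(v_i))_{i\le k}$ satisfies Lemma 4. Fix $W$ with both properties. Neither depends on the latent density.

**Step 2: localizing a failure.** Suppose that (i) fails. Define a probability measure $Q$ on quadruples $(r',g',u,v)$ as follows. Draw $r'$ and $g'$ independently from the laws of $R'$ and $G'$. Then draw $(u,v)$ from the conditional law of $(U,V)$ given $(R',G')=(r',g')$.

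By admissibility, the law of $(R',G',U,V)$ has a density $\chi(r',g')$ with respect to $Q$. Let $F$ be the set where $\chi>0$, both constraint lists are strictly feasible, the two policies agree, $g'$ binds, and the conclusion of (i) is false. Then $Q(F)>0$. Since $(U,V)$ has a density and $\chi>0$ on $F$,
$$Q(F\cap\{(u,v)\in Z\})=0\quad\text{for every Lebesgue-null set }Z.\tag{5}$$

Shrink $F$, keeping $Q(F)>0$, so that the true binding set $I$ and the alternative binding set $I'$ are constant on it. Next assign a type to $u$.

- If $Q(F\cap\{u=f(r')\})>0$ for some measurable $f$, replace $F$ by this intersection and call $u$ a row label.
- Otherwise, if the same holds for a function of $g'$, intersect in the same way and call $u$ a column label.
- Otherwise call $u$ free.

If $I\ne\emptyset$, do the same for $v$. Each type is preserved when $F$ shrinks.

For a free label, its conditional law given $r'$, restricted to $F$, almost surely has no point masses. Otherwise the lexicographically first point of largest mass would define a function $f$ as above. The same is true given $g'$.

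**Step 3: a random array.** Draw $r_1',\dots,r_k'$ and $g_1',\dots,g_k'$ independently from the laws of $R'$ and $G'$. Given these, draw the labels $(u_{ij},v_{ij})$ independently from the conditional laws used in Step 2. Each cell then has law $Q$.

Let $\mathcal E$ be the event that all $k^2$ cells lie in $F$, and let $w(r',g')=Q(F\mid r',g')$. Jensen's inequality, applied twice, gives
$$\Pr(\mathcal E)=\mathbb E\Big[\Big(\mathbb E_{g'}\prod_iw(r_i',g')\Big)^k\Big]\ge\Big(\mathbb E_{g'}\big(\mathbb E_{r'}w(r',g')\big)^k\Big)^k\ge Q(F)^{k^2}>0.$$

Three facts hold almost surely on $\mathcal E$.

First, a free label takes distinct values. Two cells in row $i$ are conditionally independent given $r_i'$, so Step 2 rules out a tie. The same argument applies to a column. Cells that share neither a row nor a column are independent, so (5) rules out a tie. The array is therefore a realization of its pattern. By Step 1, **no label is free**.

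Second, the diagonal cells are independent. By (5), the joint law of their labels on $\mathcal E$ is absolutely continuous. Hence $r_i\triangleq r_W(u_{ii})$ and $g_i\triangleq g_W(v_{ii})$ satisfy Lemma 4.

Third, $r_1',\dots,r_{K+1}'$ are affinely independent, by admissibility.

Fix an outcome in $\mathcal E$ with these properties. By (4), $\mu(x_{ij})$ lies in $A_{I'}(g_j')$, which is a proper affine subspace of $E^*$.

**Step 4: the remaining patterns.** Recall that $v$ has no type, and no effect on the policy, when $I=\emptyset$. There are four cases.

*Every label with a type is a row label.* Then $x_{i1}=x_{ii}$, so all $\mu(x_{ii})$ lie in $A_{I'}(g_1')$. This contradicts Lemma 4(a).

*Every label with a type is a column label.* Then $x_{ij}=x_{jj}$. By (2), all $r_i'$ lie in the affine space through $x_{jj}$ parallel to the costs of $g_j'$. This space has dimension at most $K$, so it equals the affine hull of $r_1',\dots,r_{K+1}'$. That hull therefore contains every $x_{jj}$. Since $K<d$, this contradicts Lemma 4(a).

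*The label $u$ is a column label and $v$ is a row label.* Then $x_{i1}=\Pi_I(r_1,g_i)$, and all $\mu(x_{i1})$ lie in $A_{I'}(g_1')$. This contradicts Lemma 4(b).

*The label $u$ is a row label and $v$ is a column label.* Then $x_{ij}=\Pi_I(r_i,g_j)$, and Lemma 4(c) gives $A_I(g_j)\subseteq A_{I'}(g_j')$. Every binding constraint of $g_j'$ is thus a linear combination of those of $g_j$. By (2), both $r_1-x_{1j}$ and $r_1'-x_{1j}$ lie in the span of the costs of $g_j$. Hence so does $r_1-r_1'$, for every $j$, and Lemma 4(d) gives $r_1'=r_1$. The conclusion of (i) therefore holds in cell $(1,1)$, although this cell lies in $F$.

All cases are contradictory, which proves (i).

**Step 5: proof of (ii).** The law of $(U,V)$ has a density, so it is absolutely continuous with respect to the product of its marginals. This property passes to $(R,G)$. If $R$ lay in a proper affine subspace with positive probability, so would $k$ independent copies, contradicting Lemma 4(a) with $I=\emptyset$. Thus $(R,G)$ is admissible.

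Let $(R',G')$ be a conditionally independent copy of $(R,G)$ given $X$. If either task binds, (i) and symmetry give $R'=R$. If neither binds, both rewards equal $X$. The conditional law of $R$ given $X$ is therefore almost surely a point mass, which defines $\mathrm{Dec}$.

Finally, couple any explanation to the truth by drawing it from its conditional law given that its policy is $X$. By (i), whenever $G'$ binds we have $R=R'\ne X$, so $G$ binds. The truth therefore maximizes the probability of binding. In the case of equality, the two binding events agree almost surely. We then have $R'=R$ on this event, and $R'=X=R$ off it. ∎

### A.3 Proof of Theorem 2

Give all constraints except the first zero cost and budget one in $g_0$. They remain slack for small $W$, so we may assume $K=1$.

Fix $x\in E$ and $c\ne0$, and put $g=(c,\langle c,\mu(x)\rangle)$. The tasks $(x+c,g)$ and $(x+2c,g)$ both bind and have policy $x$. At each of them, Lemma 2 shows that $D_r\Pi$ has rank $d-1$ and $D_g\Pi$ has rank $d$. Since $q\ge\max(d-p,1)$, at each task there are linear maps $T_1:\mathbb R^p\to E$ and $T_2:\mathbb R^q\to\mathcal G$ for which $(D_r\Pi\,T_1,\ D_g\Pi\,T_2)$ is onto.

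Choose interior points $u^1\ne u^2$ and $v^1\ne v^2$. Choose smooth $r_0,g_0$ whose values at $(u^1,v^1)$ and $(u^2,v^2)$ are the two tasks, and whose derivatives there are the corresponding $T_1,T_2$. Let the latent density be uniform on the union of small neighborhoods of these two points.

For all small $W$, the constraints on these neighborhoods are strictly feasible, and the two neighborhoods give disjoint sets of rewards. By the implicit function theorem, each neighborhood is mapped by a submersion onto a set containing a common ball around $x$. Each therefore contributes a positive density for $X$ on that ball. For almost every value of $X$ in the ball, both sets of rewards have positive conditional probability. ∎

### A.4 Proof of Lemma 1

Let $x_e$ be the true policy in cell $e$, and put $y_e=(x_e,1)$, so that $\|y_e-L_ez\|\le\eta$. Each $y_e$ is a reward atom with weight one plus a cost atom with weight in $[0,B]$. This gives 18 *occurrences* of atoms.

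Join two occurrences if their atoms are within distance $\rho$. Reward atoms and cost atoms are at distance at least one, so each connected component contains only one kind. A component therefore has at most one occurrence per cell and has diameter at most $8\rho$. Call it *heavy* if one of its occurrences has weight at least $\rho$. All reward components are heavy.

Note that six cells are spanning unless the other three form a row or a column.

**Step 1: a heavy component occupies at least three cells, and if exactly three, a row or a column.** Otherwise some spanning set $J$ avoids its cells. Let $e$ be the cell of an occurrence in this component with weight at least $\rho$. Then
$$\|y_e-L_eL_J^{-1}y_J\|\le\eta+(1+B)\eta/\tau\le3B\eta/\tau.$$
The vector on the left is that weighted atom plus a combination of 13 occurrences outside the component. Atoms have norm at least one, so Assumption 1(ii) bounds its norm below by $\kappa\rho$. This is impossible for small $\eta$.

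**Step 2: the components are the three rows and the three columns.** Choose one atom from each heavy component, and let $S$ be their span. Each $y_e$ is within $16B\rho$ of $S$. Hence each $L_ez$ is within $16B\rho+\eta<\tau^2$ of $S$, for small $\eta$. Applying $L_J^{-1}$ shows that each $z_a$ is at distance less than $\tau$ from $S$.

If $\dim S\le5$, the six approximating vectors would be linearly dependent, contradicting the first condition of Definition 2. So there are at least six heavy components. By Step 1 there are exactly six, they use all 18 occurrences, and each occupies a row or a column.

The reward components partition the cells, so they are all rows or all columns. The same holds for the cost components. If both had the same orientation, the three vectors $L_ez$ of some row or column would be at distance less than $\tau^2$ from a two-dimensional subspace. But each of these vectors involves a $z_a$, with coefficient at least $\tau$, that the other two do not. Hence $\|\sum t_eL_ez\|\ge\tau^2\sum|t_e|$, which is a contradiction.

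**Step 3: each $z_a$ is close to a multiple of an atom.** Let $T_a$ be the row or column of cells $e$ with $L_{ea}\ne0$, and index its component by $a$. For $e\in T_a$, write the weighted atom of $y_e$ in this component as $L_{ea}\xi_{ae}$. Thus $\xi_{ae}$ is a nonnegative multiple of an atom.

Fix five cells outside $T_a$. Together with any $e\in T_a$, they form a spanning set $J$. The coefficient of $y_e$ in $(L_J^{-1}y_J)_a$ is $1/L_{ea}$, because $e$ is the only cell of $J$ that involves $z_a$. Therefore
$$\|z_a-\xi_{ae}-w_e\|\le\eta/\tau,$$
where $w_e$ is a combination of the ten atoms of the five fixed cells and the other atom of cell $e$.

Subtract these relations for $e,e'\in T_a$. The difference $w_e-w_{e'}$ involves at most 12 atoms, all outside the component. Assumption 1(ii) gives
$$\|\xi_{ae}-\xi_{ae'}\|\le2\eta/(\tau\kappa).$$
Let $\xi_a$ be any one of the $\xi_{ae}$. Then $\|y_e-L_e\xi\|\le4B\eta/(\tau\kappa)$ for every cell. Applying $L_J^{-1}$ once more gives
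$$\|z_a-\xi_a\|\le\eta'\triangleq5B\eta/(\tau^2\kappa).$$

**Step 4: rows are rewards.** Take $\eta'<1$. The last coordinate of $z_1$ is one, so $\xi_1=t(r^\circ,1)$ with $r^\circ\in\mathcal R$ and $|t-1|\le\eta'$. Thus $\|r_1-r^\circ\|\le(1+B)\eta'$.

The columns are then the cost components, so $\xi_4=t'(-c^\circ,0)$ with $c^\circ\in\mathcal C$ and $t'\ge0$. From $\|c_1-t'c^\circ\|\le\eta'$ we obtain $\|c_1-\|c_1\|c^\circ\|\le2\eta'$. ∎

### A.5 Proof of Theorem 3

We first record a stability bound. Let $x=r-\lambda c$ and $x^\circ=r^\circ-\lambda^\circ c^\circ$, with rewards in $\mathcal R$, costs in $\mathcal C$ and $\lambda,\lambda^\circ\ge0$. Apply Assumption 1(ii) to the two reward atoms, and then to the two cost atoms. Both $\|r-r^\circ\|$ and $\|\lambda c-\lambda^\circ c^\circ\|$ are at most $\|x-x^\circ\|/\kappa$. Since the costs have norm one,
$$\|r-r^\circ\|+\lambda\|c-c^\circ\|\le3\|x-x^\circ\|/\kappa.\tag{6}$$

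**Sampling.** Take a maximal subset of the support of $X$ whose pairwise distances exceed $\delta/2$. By Assumption 1(iii), it has at most $(4/\delta)^{p+q}/\alpha$ points. The ball of radius $\delta/2$ around any one of them contains no training policy with probability at most $\exp(-m\alpha(\delta/2)^{p+q})$. Hence, with probability at least $1-\beta/2$, every point of the support is within $\delta$ of a training policy.

By Chernoff's inequality, with probability at least $1-\beta/2$, all empirical final-pair frequencies have relative error at most $\delta/4$. They are then within a factor $e^{\pm\delta/2}$ of the true probabilities, so $\|\hat x_i-x_i\|\le\delta$ for all $i$. We work on these two events.

**Part (i).** An accepted grid reproduces nine true policies within $4\delta$, and regularity gives $\|c_1\|\ge\tau$. Apply Lemma 1.

**Part (ii).** Take a $2\tau$-regular grid that witnesses coverage, and permute it so that the reward or cost in question has index one. Choose nine training tasks whose policies are within $\delta$ of the grid's policies. Round the multipliers down to $\delta\mathbb Z$. For $\delta\le\tau$, they stay in $[\tau,B]$ and satisfy the second condition of Definition 2.

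With these multipliers, the original six vectors have residual at most $3\delta$. The minimizer found by Algorithm 1 therefore also has residual at most $3\delta$, and each of its vectors differs from the original by at most $6\delta/\tau$. For $\delta\le\tau^2/6$, it satisfies the first condition of Definition 2.

Thus Algorithm 1 accepts some grid $(r_i',c_j',\lambda_{ij}')$ for the training task in cell $(1,1)$, and
$$\|(r_1-\lambda_{11}c_1)-(r_1'-\lambda_{11}'c_1')\|\le5\delta.$$
Lemma 1 supplies $r^\circ$ and $c^\circ$ for the accepted grid. Apply (6) with $\lambda^\circ=\lambda_{11}'\|c_1'\|$. Since $\lambda_{11}\ge2\tau$, we obtain $\|r_1-r^\circ\|+\|c_1-c^\circ\|=O(\delta)$. The outputs $r_1'$ and $c_1'/\|c_1'\|$ are within $O(\delta)$ of $r^\circ$ and $c^\circ$. ∎

### A.6 Proof of Theorem 4

The soft Q-function is $1/(1-\gamma)$-Lipschitz in the reward in the maximum norm. The KL divergence between two softmax distributions is at most half the squared maximum difference of their logits. A demonstration has expected length $1/(1-\gamma)$. Therefore
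$$h^2(x,x')\le\mathrm{KL}(P_x\|P_{x'})\le\frac{\|x-x'\|^2}{2(1-\gamma)^3}.\tag{7}$$

Let $x=r-\lambda c$, and let $\mathcal F$ be the set of candidate policies in Algorithm 2. Then $|\mathcal F|\le m^2(B/\delta+1)$. By Theorem 3(ii), some $f^*\in\mathcal F$ is within $O(\delta)$ of $x$.

We use the likelihood argument of Barron & Cover (1991). For the demonstrations $\zeta_1,\dots,\zeta_n$,
$$\mathbb E\sum_{f\in\mathcal F}\frac{\prod_t\sqrt{P_f(\zeta_t)/P_x(\zeta_t)}}{(1-h^2(x,f)/2)^n}=|\mathcal F|.$$
Keep only the term $f=\hat x$, and use that $\hat x$ is at least as likely as $f^*$. Jensen's inequality for the logarithm, followed by (7), gives
$$\mathbb E\,h^2(x,\hat x)\le\mathrm{KL}(P_x\|P_{f^*})+\frac{2\log|\mathcal F|}{n}=O\Big(\delta^2+\frac{\log(m/\delta)}n\Big).\tag{8}$$

By Theorem 3(i), there are $r^\circ\in\mathcal R$ and $c^\circ\in\mathcal C$ within $O(\delta)$ of $\hat r$ and $\hat c$. Put $x^\circ=r^\circ-\hat\lambda c^\circ$. By (7),
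$$\sigma\|x-x^\circ\|\le h(x,x^\circ)\le h(x,\hat x)+O(\delta).$$
Now (6) and (8) bound the reward and cost errors.

If $\lambda=0$, the budget term vanishes. If $\lambda>0$, then $b=\langle c,\mu(x)\rangle$. Also, $(1-\gamma)J_c$ is the mean of $c$ at the final pair of a demonstration, and $\|P_x-P_{\hat x}\|_1\le2h(x,\hat x)$. Hence
$$|\hat b-b|\le\frac{2}{1-\gamma}\big(\|\hat c-c\|+h(x,\hat x)\big).$$
Multiplying by $\lambda\le B$ and taking expectations completes the proof. ∎

### A.7 Proof of Proposition 1

**Reduction to monomials.** Call $(\phi(u),0)$ and $(0,\psi(v))$ *lifts*. Let $W_2^c$ be the cost part of $W_2$, and define
$$T(a,a')=(W_1a-W_2^ca',\ a_0),$$
where $a_0$ is the coordinate of $a$ that corresponds to the constant monomial. This linear map sends lifts to atoms, up to normalization of the costs.

Let $\mathcal K$ be the cone of linear combinations of at most 15 lifts. It is semialgebraic of dimension at most $15(\max(p,q)+1)\le d$. A semialgebraic set has the same dimension as its closure, and is a finite union of smooth images of open cubes of at most that dimension (Bochnak et al., 1998, Chapter 2). The unit vectors in $\overline{\mathcal K}$ therefore form a compact set covered by such images of dimension at most $d-1$.

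Lemma 3 with $\Gamma=0$ shows that, for almost every $W$, the map $T$ vanishes nowhere on this set. By compactness, $\|T\xi\|$ is comparable to the Euclidean norm $|\xi|$ on $\mathcal K$. In particular, the costs are bounded away from zero, and the atoms are Lipschitz in their labels. Atoms of the same kind at distance greater than $\rho$ thus have labels at distance at least some $\rho'\in(0,1]$.

**Assumption 1(ii).** It now suffices to prove the inequality for lifts, separately in each block. Let $\xi=t\phi(u)+t'\phi(u')$, where $u'=u$ is allowed. Let $w$ be a combination of at most 13 vectors $\phi(u_i)$, with each $u_i$ at distance at least $\rho'$ from $u$ and $u'$.

Put $\Theta(y)=\prod_i|y-u_i|^2$, and choose a unit vector $e$ with $\langle u'-u,e\rangle=|u'-u|$. The polynomials $\Theta(y)$ and $\Theta(y)\langle y-u,e\rangle$ have degree at most 27, have bounded coefficients, and vanish at every $u_i$. Pairing their coefficient vectors with $\xi+w$ gives
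$$|t\Theta(u)+t'\Theta(u')|+|t'|\,\Theta(u')\,|u-u'|=O(|\xi+w|).$$
The polynomial $\Theta$ is uniformly Lipschitz on the cube and is at least $(\rho')^{26}$ at $u$ and $u'$. It follows that $|t'||u-u'|$, and then $|t+t'|$, are $O(|\xi+w|)$. Since
$$\xi=(t+t')\phi(u)+t'(\phi(u')-\phi(u)),$$
we get $|\xi|=O(|\xi+w|)$. The cost block is identical.

**Assumption 1(i) and (iii).** Suppose that $c\neq0$ and the hyperplane $\langle c,\mu\rangle=b$ meets the interior of $M$. The function $t\mapsto\langle c,\mu(r-tc)\rangle$ has negative derivative by Lemma 2(a). It tends to the extreme values of $c$ on $M$ as $t\to\pm\infty$, because the entropy is bounded. So it equals $b$ at a unique real $t=\Lambda(r,g)$, which is analytic in $(r,g)$.

Near any task with $\langle c,\mu(r)\rangle\ge b$, the multiplier is $\max(\Lambda,0)$. Near any other task it is zero. The multiplier and the policy are therefore Lipschitz functions of $(u,v)$ on the compact cube. This gives (i), and the lower bound on the density gives (iii).

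**Coverage.** Take distinct $u_1,u_2,u_3$ and distinct $v_1,v_2,v_3$ such that all nine tasks bind. The six lifts are linearly independent and their span lies in $\mathcal K$. Hence the six atoms are linearly independent.

View a spanning set $J$ as a bipartite graph on the three rows and three columns. It has six edges and no isolated vertex. A disconnected graph of this kind has at most five edges, so $J$ is connected and has exactly one cycle. The equations $L_Jt=0$ read $t_i=-\lambda_{ij}t_{3+j}$ along each edge. They have a nonzero solution only if the products of the multipliers over the two sets of alternate cycle edges agree.

Let $i$ be a row on the cycle, with neighbors $j\ne j'$. With all other rewards and constraints fixed, this condition has the form
$$\Lambda(r_i,g_j)=\theta\,\Lambda(r_i,g_{j'})$$
for some $\theta>0$. Both sides are analytic in $r_i$ on all of $E$. If they were identical, their zero sets would agree. The two constraint hyperplanes would then agree inside $M$, so $c_j$ and $c_{j'}$ would be parallel. For nonparallel costs, the condition therefore holds only on a null set of $r_i$.

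By interpolation and Fubini's theorem, for almost every $W$ and almost every such choice of labels, every $L_J$ is invertible. Normalizing the costs only rescales columns of $L$, so the grid is $2\tau$-regular for all small $\tau$.

Finally, binding is an open condition. Almost every $(u_1,v_1)$ whose task binds therefore extends to such a grid with nearby labels. The nine policies lie in the support of $X$, because the density is positive and the policy is continuous in the labels. ∎
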